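# Skipping Full Gradients Costs Exactly One Vector: Tight Memory Bounds for Variance Reduction under Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods such as SARAH stop periodically to compute a full gradient. Shuffling makes it possible to remove these stops, but the known methods that do so store more. We ask whether this is necessary. Consider a variance-reduced method with smooth update rules that keeps $k$ real numbers besides its iterate in $\mathbb R^d$ and can move in $r$ directions per step on average. On a sum of $n$ functions with condition number $\kappa$, it needs $\Omega(nd/(k-r))$ steps to halve its error, whatever it computes from the current function. With one gradient per step, it needs $\Omega\big(\frac{nd}{k-r}\sqrt\kappa\log\frac1\varepsilon\big)$ steps. Thus one additional vector, which is enough for SARAH, allows no guaranteed progress without stops. If all epochs follow the same rule, two vectors are necessary, so No Full Grad SARAH has exactly optimal memory. For $r=d$ and every $d<k\le 2d$, we match the second bound by an accelerated method that works for any order of the data. At $k=2d$, it improves the known complexity from $n\kappa$ to $n\sqrt\kappa$, up to the logarithm.

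## 1 INTRODUCTION

Training a model on a large dataset is usually written as

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big].\tag{1}$$

When $n$ is large, a pass over the data is slow. When $d$ is large, each vector kept by the optimizer takes as much space as the model.

**Variance reduction and its stops.** SVRG (Johnson and Zhang, 2013) and SARAH (Nguyen et al., 2017) converge linearly on strongly convex problems because their steps vanish at the solution. To achieve this, they periodically hold the iterate still for a whole pass and sum the gradients.

**Shuffling.** Under Random Reshuffle (RR), Shuffle Once (SO) and the cyclic order, every epoch visits each $f_i$ once. Medyakov et al. (2025) use this to collect the gradient while the iterate moves. Their No Full Grad SVRG and No Full Grad SARAH need $O(n\kappa\log\frac1\varepsilon)$ steps for any order. They call their $O(d)$ additional memory optimal, without proving a memory lower bound.

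**The question.** The $O(d)$ notation hides a pattern. SARAH needs one vector besides the iterate, since the previous iterate can be recomputed. Its no-full-gradient version needs two. SVRG needs two, and its no-full-gradient version needs three.

> *Is one more vector the unavoidable price of not stopping? How fast can a method be if it pays only part of that price?*

## 2 BRIEF LITERATURE REVIEW

**No full gradient methods.** DIAG (Mokhtari et al., 2018) and Prox-DFinito (Huang et al., 2021) avoid full gradients using tables of size $O(nd)$. Linear memory was achieved by AVRG (Ying et al., 2020), which has the same recursion as No Full Grad SVRG after the first epoch, and by Beznosikov and Takáč (2023). To our knowledge, the rate of Medyakov et al. remains the best for such methods under arbitrary orders; see also the comparison in Nguyen et al. (2025). The accelerated shuffling method of Tran et al. (2022) has a sublinear rate, and the accelerated incremental method of Wai et al. (2020) uses Hessians.

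**Table 1.** Strongly convex problems, with $1\le a\le d$. Upper bounds omit a logarithmic factor.

| Method | No full grad.? | Additional memory | Gradients per step | Steps |
|---|---|---|---|---|
| Gradient descent | no | $d$ | 1 | $n\kappa$ |
| Nesterov (1983) | no | $2d$ | 1 | $n\sqrt\kappa$ |
| DIAG, Prox-DFinito | yes | $O(nd)$ | 1 | $n\kappa$ |
| No Full Grad SVRG | yes | $3d$ | 2 | $n\kappa$ |
| No Full Grad SARAH | yes | $2d$ | 2 | $n\kappa$ |
| **Algorithm 1** | yes | $d+a$ | 1 | $n\frac da\sqrt\kappa$ |
| **Algorithm 2** | yes | $d+a$ | 2 | $n\big(\frac da+\kappa\sqrt{d/a}\big)$ |
| **Lower bound** | yes | $d+a$ | 1 | $n\frac da\sqrt\kappa\log\frac1\varepsilon$ |
| **Lower bound** | yes | $d+a$ | any | $n\frac da$ |

**Lower bounds.** Oracle bounds for finite sums (Woodworth and Srebro, 2016; Arjevani and Shamir, 2016) charge for neither memory nor stops. Marsden et al. (2022) bound memory in bits for nonsmooth problems. The closest results are the minimal lifting theorems of Ryu (2020), Malitsky and Tam (2023) and Morin et al. (2024). They count the vectors that a linear splitting scheme carries *between* passes. We count the numbers that a possibly nonlinear method carries *within* a pass.

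Our proofs borrow three ideas. Rank arguments for smooth real-valued messages go back to Abelson (1980). The summation in Lemma 5 adapts the trellis bound for linear codes of Lafourcade and Vardy (1995). Reducing a rate bound to polynomial approximation is classical, and Arjevani and Shamir (2016) apply it to finite sums.

## 3 CONTRIBUTIONS

- **Motion consumes memory.** Moving in $r$ directions leaves only $k-r$ cells for collecting gradients (Theorem 3). This holds for nonlinear, time-varying and randomized rules under RR, SO and the cyclic order.
- **The exact price.** A convergent stationary method needs $k\ge d$ under RR, and $k\ge2d$ if it never stops. Both values are attained (Theorem 4).
- **Acceleration without full gradients.** Algorithm 1 matches our one-gradient lower bound up to an absolute constant for all $d<k\le2d$. At $k=2d$, it has the memory of No Full Grad SARAH, half its cost per step, and $\sqrt\kappa$ in place of $\kappa$. Its rate depends only on the condition number of the average $f$.
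- **The value of a second gradient.** If $d/(k-d)\ge\kappa^2$, Algorithm 2 matches our general lower bound up to a logarithm.

## 4 ASSUMPTIONS

Throughout, $n\ge3$, $0<\mu<L$ and $\kappa=L/\mu$. We write $x^*$ for the minimizer and $f^*=\inf f$.

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2** (weaker). Each $f_i$ is convex and differentiable, and $f$ is $L$-smooth and $\mu$-strongly convex.

**Methods.** Let $i_1,i_2,\dots$ be the concatenated permutations. A method with *additional memory $k$* has a state $z=(x,m)\in\mathbb R^d\times\mathbb R^k$ and runs

$$z_0=(x_0,m_0(x_0)),\qquad z_\tau=\Phi_\tau(z_{\tau-1};f_{i_\tau}).$$

The rule $\Phi_\tau$ may use any information about the function $f_{i_\tau}$ and unlimited scratch space. It may depend on $\tau,n,d,L,\mu$, and measurably on a random seed independent of the order. It is not given the label $i_\tau$. Under SO and the cyclic order this is no restriction, since the position serves as a label. A *one-gradient* method sees only $\nabla f_{i_\tau}(x_{\tau-1})$.

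A method is *variance-reduced* if, under Assumption 1, $x_0=x^*$ implies $x_\tau=x^*$ for all $\tau$ almost surely. Any guarantee $\mathbb E\|x_\tau-x^*\|^2\le C_\tau\|x_0-x^*\|^2$, having no variance term, implies this property.

Some regularity is needed, because otherwise one real number can encode many by interleaving digits. Put $\varphi_b(x)=\frac\mu2\|x\|^2+\langle b,x\rangle$. The *resting run* $(z^\circ_\tau)$ is the run with $x_0=0$ and all $f_i=\varphi_0$.

**Assumption 3.** For every seed, $m_0$ is $C^1$ near $0$, and $(z,b)\mapsto\Phi_\tau(z;\varphi_b)$ is $C^1$ near $(z^\circ_{\tau-1},0)$.

The *mobility* $r_\tau$ is the rank, at this point, of the Jacobian of $x_\tau-x_{\tau-1}$ with respect to $(z,b)$. A step that only accumulates a full gradient has mobility $0$. A step $x\leftarrow x-\gamma v$ along a stored vector $v\in\mathbb R^d$ has mobility $d$.

A method is *nonstop* if $r_\tau=d$ for all $\tau$. This is our formal meaning of "no full gradients". Both methods of Medyakov et al. are variance-reduced, satisfy Assumption 3 and are nonstop.

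## 5 ALGORITHMS AND CONVERGENCE ANALYSIS

### 5.1 Partial gradient accumulation

Fix $1\le a\le d$ and put $\theta=a/d$. In epoch $s$, let $P_s$ be the projector onto $a$ cyclically consecutive coordinates, starting at a fresh uniformly random one. Then $\mathbb EP_s=\theta I$.

Both algorithms accumulate gradients along the trajectory, as in AVRG and Medyakov et al., but only in these coordinates. They store a direction $v$ and an accumulator $\tilde v$ with $a$ entries, so $k=d+a$. The permutation $\pi_s$ may be chosen adversarially from the past, without seeing $P_s$. The closing update of an epoch is part of its last step.

Both algorithms are nonstop and satisfy Assumption 3. They are variance-reduced: from $x_0=x^*$, every epoch ends with $\tilde v=P_s\nabla f(x^*)=0$ and $v=0$.

### 5.2 Acceleration without full gradients

We take the accelerated coordinate method of Nesterov (2012) and spread its momentum step over the epoch. The resulting drift between jumps resembles that of Even et al. (2021). Here, however, each component is evaluated at a different point. Set

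$$\alpha=\frac{\theta}{6\sqrt\kappa},\qquad \beta=\frac{1-\alpha}{1+\alpha},\qquad \eta=\frac1{3L},\qquad \nu=\frac{\alpha\eta(\sqrt\kappa-1)}{1+\alpha}.$$

> **Algorithm 1** (Nonstop Nesterov). Set $x_0^0=x_0$ and $v_0=0$. For $s=0,1,\dots$:
>
> 1. Draw $P_s$ and set $\tilde v=0$.
> 2. For $t=0,\dots,n-1$, set $\tilde v\leftarrow\tilde v+\frac1nP_s\nabla f_{\pi_s^t}(x_s^t)$ and $x_s^{t+1}=x_s^t+\frac\beta n v_s$.
> 3. Set $x_{s+1}^0=x_s^n-(\eta+\nu)\tilde v$ and $v_{s+1}=\beta v_s-\nu\tilde v$.

The error of the collected gradient can be of order $L\|v_s\|$, which is too large to treat as a small perturbation of an accelerated method. We instead use the affine function defined by the epoch:

$$\ell_s(x)=\frac1n\sum_{t=0}^{n-1}\Big[f_{\pi_s^t}(x_s^t)+\langle\nabla f_{\pi_s^t}(x_s^t),x-x_s^t\rangle\Big].$$

**Lemma 1.** Under Assumption 2, the function $R_s=f-\ell_s$ is nonnegative, and $R_s(x_s^0)\le\frac12R_s(x_s^0-v_s)$.

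We measure progress at the trailing point $x_s^0-v_s$. The slack in convexity there pays for the whole error, whatever the order.

**Theorem 1.** Under Assumption 2, Algorithm 1 satisfies

$$\mathbb E\|x_s^t-x^*\|^2\le3\kappa\Big(1-\frac{a}{6d\sqrt\kappa}\Big)^s\|x_0-x^*\|^2\qquad\text{for all }s,t.$$

For $a=d$, the algorithm is deterministic and the bound holds for every sequence of permutations.

### 5.3 SARAH with a partial refresh

With two gradients per step, $v$ can track the change of $\nabla f$ over an epoch. The endpoints of the epoch are not stored, so we estimate them from $x$ and $v$. The accumulator then overwrites $a$ coordinates of $v$, as in SEGA (Hanzely et al., 2018).

> **Algorithm 2** (Nonstop Partial SARAH). Set $\gamma=\frac{\sqrt\theta}{8nL}$, $x_0^0=x_0$ and $v_0^0=0$. For $s=0,1,\dots$:
>
> 1. Draw $P_s$ and set $\tilde v=0$.
> 2. For $t=0,\dots,n-1$, with $i=\pi_s^t$, set
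>    - $y_t^-=x_s^t+t\gamma v_s^t$ and $y_t^+=x_s^t-(n-t)\gamma v_s^t$;
>    - $x_s^{t+1}=x_s^t-\gamma v_s^t$ and $v_s^{t+1}=v_s^t+\frac1n\big(\nabla f_i(y_t^+)-\nabla f_i(y_t^-)\big)$;
>    - $\tilde v\leftarrow\tilde v+\frac1nP_s\nabla f_i(y_t^+)$.
> 3. Set $x_{s+1}^0=x_s^n$ and $v_{s+1}^0=(I-P_s)v_s^n+\tilde v$.

**Lemma 2.** Let each $f_i$ be $L$-smooth. Put $\delta=n\gamma L$ and $e_s=v_s^0-\nabla f(x_s^0)$. Then $\|v_s^t-v_s^j\|\le2\delta\|v_s^0\|$ for $0\le t,j\le n$, and

$$\mathbb E_{P_s}\|e_{s+1}\|^2\le\Big(1-\frac\theta2\Big)\|e_s\|^2+\frac{12\delta^4}\theta\|v_s^0\|^2 .$$

**Theorem 2.** Under Assumption 1, Algorithm 2 satisfies

$$\mathbb E\|x_s^0-x^*\|^2\le\frac{2\kappa}{\sqrt\theta}\Big(1-\frac1{16}\min\Big\{\theta,\frac{\sqrt\theta}\kappa\Big\}\Big)^s\|x_0-x^*\|^2 .$$

## 6 LOWER BOUNDS

Both rates deteriorate as $k$ decreases to $d$. Our main result shows that they must. A method *reaches accuracy $\varepsilon\in(0,1)$ in $T$ steps* if $\mathbb E\|x_T-x^*\|^2\le\varepsilon\|x_0-x^*\|^2$ for every $x_0$ and every problem satisfying Assumption 1.

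**Theorem 3 (Memory and motion).** Let a variance-reduced method satisfy Assumption 3 and reach accuracy $\varepsilon$ in $T$ steps under RR, SO or the cyclic order. Put $\bar r=\frac1T\sum_{\tau=1}^T\mathbb E\,r_\tau$. Then:

(a) $T(k-\bar r)\ge(n-2)\,d\,(1-\varepsilon)$.

(b) For a one-gradient method, $T(k-\bar r)\ge\frac14(n-2)\,d\,(\sqrt\kappa-1)\log\frac1\varepsilon$.

The constant in (a) is nearly sharp. One iteration of gradient descent has $T=n$, $k=d$ and $T(k-\bar r)=(n-1)d$, and its $\varepsilon$ tends to $0$ as $\kappa\to1$.

Setting $\bar r=d$ and using Theorems 1 and 2 gives the following.

**Corollary 1.** Consider nonstop variance-reduced methods satisfying Assumption 3.

1. If $k\le d$, no accuracy $\varepsilon<1$ can be reached in any number of steps.
2. If $d<k\le2d$, $\kappa\ge4$ and $\varepsilon\le1/\kappa$, the optimal complexity of one-gradient methods is
$$\Theta\Big(n\,\frac d{k-d}\,\sqrt\kappa\,\log\frac1\varepsilon\Big).$$
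3. If $0<k-d\le d/\kappa^2$ and $\varepsilon\le\frac12$, the optimal number of steps with unrestricted access is $\frac{nd}{k-d}$ up to a factor $O\big(\log\frac{d}{(k-d)\varepsilon}\big)$. Two gradients per step suffice.

For $k<2d$, our algorithms change their rule between epochs through $P_s$. This is also unavoidable, even if the guarantee may contain the variance $\sigma_*^2=\frac1n\sum_i\|\nabla f_i(x^*)\|^2$.

Call a method *stationary* if it has no seed, $\Phi_{\tau+n}=\Phi_\tau$, and $z_n^\circ=z_0^\circ$. The last condition excludes an epoch counter hidden in the state.

**Theorem 4 (Stationary methods).** Let a stationary method satisfy Assumption 3. Suppose that under RR, for every $x_0$ and every problem satisfying Assumption 1,

$$\mathbb E\|x_\tau-x^*\|^2\le c_\tau\big(\|x_0-x^*\|^2+\sigma_*^2\big)\quad\text{for all }\tau,\qquad c_\tau\to0,\tag{2}$$

where $c_\tau$ depends on neither the problem nor $x_0$. Let $2\le t\le n-1$.

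(a) $k\ge d+r_t$. In particular $k\ge d$, and a nonstop method has $k\ge2d$.

(b) Suppose $k=d$ and the method is variance-reduced. There is a neighborhood of $z^\circ_{t-1}$ on which $\Phi_t(\,\cdot\,;\varphi)$ leaves $x$ exactly unchanged, for every $L$-smooth, $\mu$-strongly convex $\varphi$.

Gradient descent attains $k=d$. No Full Grad SARAH attains $k=2d$, as does Algorithm 1 with $a=d$.

Part (b) does not refer to mobility. It says that, near the resting run, a method with one additional vector processes components $2,\dots,n$ of every epoch at the same iterate. Up to one term, it makes a full gradient pass.

## 7 CONCLUSION

Removing the stops from variance reduction costs $d$ memory cells, and only the remaining $k-d$ cells collect gradients. We determined the resulting complexity for one-gradient methods with $d<k\le 2d$, and the exact memory requirement of stationary methods.

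With several gradients per step and $d/(k-d)<\kappa^2$, the optimal dependence on $\kappa$ remains open. Our lower bounds do not cover nonsmooth rules such as rounding, or rules that read sample labels under RR.

## A GENERAL INEQUALITIES

We use the following standard facts. Let $F$ be $L$-smooth and bounded below, and let $c>0$ and $0<\Gamma\le1/L$. Then

$$\|x+y\|^2\le(1+c)\|x\|^2+(1+1/c)\|y\|^2,\tag{Young}$$

$$\|\nabla F(x)\|^2\le2L\,(F(x)-\inf F),\tag{Grad}$$

$$F(x-\Gamma w)\le F(x)-\tfrac\Gamma2\|\nabla F(x)\|^2+\tfrac\Gamma2\|w-\nabla F(x)\|^2.\tag{Desc}$$

For $\mu$-strongly convex $f$,

$$\tfrac\mu2\|x-x^*\|^2\le f(x)-f^*\le\tfrac1{2\mu}\|\nabla f(x)\|^2.\tag{SC}$$

## B NONSTOP NESTEROV

Fix an epoch and drop its index. A subscript $+$ refers to the next epoch. Put

$$y=x^0,\qquad p=y-v,\qquad q=y+v/\alpha,\qquad g=\nabla\ell.$$

Given the past and the permutation, $\ell$ does not depend on $P$. The epoch ends with $\tilde v=Pg$.

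**Proof of Lemma 1.** The function $R$ is the average of

$$R^t(x)=f_{\pi^t}(x)-f_{\pi^t}(x^t)-\langle\nabla f_{\pi^t}(x^t),x-x^t\rangle.$$

Each $R^t$ is convex, nonnegative and zero at $x^t=y+cv$, where $c=\beta t/n\in[0,1]$. Since $y=(cp+x^t)/(1+c)$, we get $R^t(y)\le\frac c{1+c}R^t(p)\le\frac12R^t(p)$. Averaging over $t$ proves the claim. ∎

**Proof of Theorem 1.** Substituting the parameters into line 3 gives

$$p_+=y-\eta Pg,\qquad q_+=\bar q-\eta\sqrt\kappa\,Pg,\qquad\text{where }\bar q=(1-\alpha)q+\alpha y.$$

Define $\Psi=f(p)-f^*+\frac\mu4\|q-x^*\|^2$. We first take expectations over $P$ only.

The function $R$ is $L$-smooth and nonnegative. By (Grad), for every $w$,

$$R(y+w)\le R(y)+\tfrac1{4L}\|\nabla R(y)\|^2+L\|w\|^2+\tfrac L2\|w\|^2\le\tfrac32R(y)+\tfrac{3L}2\|w\|^2 .$$

Take $w=-\eta Pg$. Since $f=\ell+R$ and $\mathbb E\langle g,Pg\rangle=\mathbb E\|Pg\|^2=\theta\|g\|^2$,

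$$\mathbb Ef(p_+)\le\ell(y)+\tfrac32R(y)-\tfrac\theta{6L}\|g\|^2.\tag{3}$$

Next, $\frac\mu2\eta\sqrt\kappa\,\theta=\alpha$ and $\alpha(\bar q-x^*)=y-\alpha x^*-(1-\alpha)p$. Expanding the square gives

$$\tfrac\mu4\mathbb E\|q_+-x^*\|^2=\tfrac\mu4\|\bar q-x^*\|^2-\ell(y)+\alpha\ell(x^*)+(1-\alpha)\ell(p)+\tfrac\theta{36L}\|g\|^2.\tag{4}$$

Add (3) and (4), apply convexity of $\|\cdot\|^2$ to $\bar q$, and substitute $\ell=f-R$:

$$\mathbb E\Psi_+\le(1-\alpha)\Psi+\tfrac32R(y)-(1-\alpha)R(p)+\alpha\Big[\tfrac\mu4\|y-x^*\|^2-R(x^*)\Big].$$

The function $R$ is also $\mu$-strongly convex, so

$$0\le R\big(\tfrac{y+x^*}2\big)\le\tfrac12R(y)+\tfrac12R(x^*)-\tfrac\mu8\|y-x^*\|^2.$$

Hence the bracket is at most $R(y)$. Lemma 1 and $\alpha\le\frac16$ now give

$$\mathbb E\Psi_+\le(1-\alpha)\Psi+\big(3\alpha-\tfrac12\big)R(y)\le(1-\alpha)\Psi .$$

Every $x^t$ lies on the segment $[p,q]$, so $\|x^t-x^*\|^2\le4\Psi/\mu$ by (SC). Finally, $\Psi_0\le\frac{3L}4\|x_0-x^*\|^2$. Iterating over the epochs proves the theorem. ∎

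## C NONSTOP PARTIAL SARAH

Drop the epoch index, and put $v=v^0$ and $\Gamma=n\gamma$. Then $\delta=\Gamma L=\sqrt\theta/8$.

**Proof of Lemma 2.** Since $\|y_t^+-y_t^-\|=\Gamma\|v^t\|$, we have $\|v^{t+1}-v^t\|\le\frac\delta n\|v^t\|$. Thus $\|v^t\|\le\exp(\delta)\|v\|\le2\|v\|$, and the first claim follows. Moreover,

$$y_t^--x^0=\gamma\sum_{j<t}(v^t-v^j),\qquad y_t^+-x^n=\gamma\sum_{j=t}^{n-1}(v^j-v^t).$$

The norms of these two vectors sum to at most $2\Gamma\delta\|v\|$. Define

$$\zeta^-=\frac1n\sum_t\nabla f_{\pi^t}(y^-_t)-\nabla f(x^0),\qquad\zeta^+=\frac1n\sum_t\nabla f_{\pi^t}(y^+_t)-\nabla f(x^n).$$

Since $\pi$ is a permutation, smoothness gives $\|\zeta^-\|+\|\zeta^+\|\le2\delta^2\|v\|$. At the end of the epoch,

$$v^n=\nabla f(x^n)+e+\zeta^+-\zeta^-,\qquad\tilde v=P\big(\nabla f(x^n)+\zeta^+\big).$$

Therefore $e_+=(I-P)e+\zeta^+-(I-P)\zeta^-$. By (Young) with $c=\theta/2$,

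$$\mathbb E\|e_+\|^2\le(1+\tfrac\theta2)(1-\theta)\|e\|^2+\tfrac3\theta\cdot4\delta^4\|v\|^2,$$

which implies the second claim. ∎

**Proof of Theorem 2.** We have $x^n=x^0-\Gamma\bar v$, where $\bar v=\frac1n\sum_{t<n}v^t$ satisfies $\|\bar v-v\|\le2\delta\|v\|$. By (Desc),

$$f(x^n)\le f(x^0)-\tfrac\Gamma2\|\nabla f(x^0)\|^2+\Gamma\|e\|^2+4\Gamma\delta^2\|v\|^2.$$

Let $\Psi=f(x^0)-f^*+\frac{4\Gamma}\theta\|e\|^2$. Lemma 2 gives

$$\mathbb E\Psi_+\le\Psi-\tfrac\Gamma2\|\nabla f(x^0)\|^2-\Gamma\|e\|^2+\Gamma\Big(4\delta^2+\frac{48\delta^4}{\theta^2}\Big)\|v\|^2 .$$

The factor in parentheses is at most $\frac18$, and $\|v\|^2\le2\|\nabla f(x^0)\|^2+2\|e\|^2$. Together with (SC), this yields

$$\mathbb E\Psi_+\le\Psi-\tfrac\Gamma4\|\nabla f(x^0)\|^2-\tfrac{3\Gamma}4\|e\|^2\le\Big(1-\min\Big\{\frac{\sqrt\theta}{16\kappa},\frac{3\theta}{16}\Big\}\Big)\Psi.$$

By (Grad), $\Psi_0\le(1+\theta^{-1/2})(f(x_0)-f^*)\le L\theta^{-1/2}\|x_0-x^*\|^2$. Iterating and applying (SC) completes the proof. ∎

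## D LOWER BOUNDS

### D.1 Linearization

Under the hypotheses of either theorem, the resting run has $x_\tau^\circ=0$ for almost every seed. It does not depend on the order, because all components are equal. Fix such a seed.

Replace the variable $b$ by $g=\mu x+b$, the gradient of $\varphi_b$ at the iterate. This invertible change of variables preserves ranks. Let $A_\tau,B_\tau$ be the Jacobians of the rule in $(z,g)$ along the resting run, and let $J$ be the Jacobian of the initialization. Consider the linear system

$$z_0=Jx_0,\qquad z_\tau=A_\tau z_{\tau-1}+B_\tau g_\tau,\tag{5}$$

with arbitrary inputs $g_\tau\in\mathbb R^d$. Writing $x_\tau$ for the first block of $z_\tau$, its steps are

$$\Delta_\tau=x_\tau-x_{\tau-1}=C_\tau z_{\tau-1}+D_\tau g_\tau,\qquad\operatorname{rank}[C_\tau\ D_\tau]=r_\tau .$$

For the problem $f_i=\varphi_{b_i}$, the derivative of the true run at $(x_0,b)=0$ is given by (5) with $g_\tau=\mu x_{\tau-1}+b_{i_\tau}$. We call it the *linearized run*. An input is *balanced* if it is $n$-periodic and sums to zero over a period.

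**Lemma 3.** For a variance-reduced method and almost every seed, system (5) has the following property.

**(R)** For every $x_0$ and every balanced input, all $\Delta_\tau$ vanish.

*Proof.* Under each of the three heuristics, some permutation is repeated for any given number of epochs with positive probability. Relabel so that it is the identity.

Given $x_0$ and a balanced $g$, put $b_i=g_i-\mu x_0$. The minimizer is then $x_0$, so the true iterate stays at $x_0$. Outside one null set of seeds, this holds for all rational $(x_0,g)$ at once.

Scale $(x_0,g)$ by $1/j$ and let $j\to\infty$. The linearized run has $x_\tau=x_0$, so its input is $g$. Linearity extends the conclusion from rational to real data. ∎

**Lemma 4.** Assume (R). If a subspace $W\subset\{0\}\times\mathbb R^k$ satisfies $C_\tau W=0$, then $\dim W\le k-r_\tau$.

*Proof.* The kernel of $[C_\tau\ D_\tau]$ consists of triples $(x,m,g)$ and has dimension $2d+k-r_\tau$. A balanced input can take any value at time $\tau$, and $x_0$ is arbitrary. By (R), the projection $(x,m,g)\mapsto(x,g)$ therefore maps this kernel onto $\mathbb R^{2d}$. The elements that it sends to zero form a space of dimension $k-r_\tau$, which contains $W\times\{0\}$. ∎

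For $x_0=0$, define the linear map $K:(g_1,\dots,g_T)\mapsto(\Delta_1,\dots,\Delta_T)$, and put $N=\operatorname{rank}K$.

**Lemma 5.** Assume (R). Then $(n-2)N\le\sum_{\tau=1}^T(k-r_\tau)$.

*Proof.* For any integer $\tau$, let $N_\tau^-$ and $N_\tau^+$ be the ranks of $K$ on inputs supported strictly before and strictly after $\tau$. Thus $N^-_\tau=0$ for $\tau\le1$, and $N^+_\tau=0$ for $\tau\ge T$.

*Step 1: one time instant.* Fix $1\le\tau\le T$ and let $U=\{g\in\ker K:g_\tau=0\}$. Then $\dim U\ge(T-1)d-N$.

Consider the map $g\mapsto z_{\tau-1}$ on $U$. For such inputs, $x_{\tau-1}=0$ and $C_\tau z_{\tau-1}=\Delta_\tau=0$. By Lemma 4, the image has dimension at most $k-r_\tau$.

Suppose $g\in U$ gives $z_{\tau-1}=0$. Split it as $g=g^-+g^+$, supported before and after $\tau$. The input $g^-$ produces no step before time $\tau$ and leaves the state at zero afterwards. Hence $g^-\in\ker K$, and so $g^+\in\ker K$. The kernel of our map thus has dimension at most

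$$\big((\tau-1)d-N^-_\tau\big)+\big((T-\tau)d-N_\tau^+\big).$$

By rank–nullity,

$$k-r_\tau\ge N_\tau^-+N_\tau^+-N.\tag{6}$$

*Step 2: a window.* Let $\tau$ be any integer, and let $g$ be supported in $\{\tau-n+2,\dots,\tau\}$. This window has $n-1$ elements, so $g$ agrees on it with some balanced input $g'$. By (R), $Kg=K(g-g')$, and $g-g'$ vanishes on the window. Inputs outside the window therefore generate the whole range of $K$, and

$$N\le N^-_{\tau-n+2}+N^+_\tau.\tag{7}$$

Taking $\tau\ge T$ shows that $N_j^-=N$ for all $j\ge T-n+2$.

*Step 3: summation.* By (6) and (7), $k-r_\tau\ge N^-_\tau-N^-_{\tau-n+2}$. The sum of the right side over $\tau=1,\dots,T$ telescopes to $\sum_{j=T-n+3}^TN_j^-=(n-2)N$. ∎

### D.2 Proof of Theorem 3

By Lemmas 3 and 5, $T(k-\bar r)\ge(n-2)\,\mathbb EN$. It remains to bound $\mathbb EN$ from below.

**(a)** Take all $f_i=\varphi_0$, and let $M$ be the Jacobian of $x_0\mapsto x_T$ at $0$. Let $x_0$ tend to zero along each coordinate axis in the accuracy guarantee. Fatou's lemma gives

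$$\mathbb E\|M\|_F^2\le\varepsilon d.\tag{8}$$

By (R) with zero input and by linearity, every solution of (5) satisfies

$$x_\tau=x_0+\sum_{j\le\tau}(Kg)_j.\tag{9}$$

So $\operatorname{rank}(M-I)\le N$. Then $M$ is the identity on a subspace of dimension at least $d-N$, which gives $\|M\|_F^2\ge d-N$. By (8), $\mathbb EN\ge(1-\varepsilon)d$.

**(b)** Take all $f_i=\frac h2\|x\|^2$ with $h\in[\mu,L]$. Started at $0$, a one-gradient method sees only zero gradients. Its run, and hence $A_\tau$, $B_\tau$ and $K$, do not depend on $h$. The derivative of the run obeys (5) with $g_\tau=hx_{\tau-1}$, and (8) holds for each resulting Jacobian $M(h)$.

Using (9), write

$$(x_0,\dots,x_{T-1})=\mathbf 1x_0+K'g,\qquad x_T=x_0+K''g,$$

where $\mathbf 1$ stacks $T$ identity matrices. Both $K'$ and $K''$ vanish on $\ker K$, and $K'$ is strictly block lower triangular. Solving $g=h(\mathbf 1x_0+K'g)$ gives

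$$M(h)=I+hK''(I-hK')^{-1}\mathbf 1 .$$

Since $\det(I+XY)=\det(I+YX)$ and $\det(I-hK')=1$,

$$p(h):=\det M(h)=\det\big(I-h(K'-\mathbf 1K'')\big).$$

The matrix $K'-\mathbf 1K''$ has rank at most $N$. So $p$ is a polynomial of degree at most $N$, and $p(0)=1$.

Put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad h(\zeta)=\frac{L+\mu}2-\frac{L-\mu}4\Big(\zeta+\frac1\zeta\Big).$$

Then $h(\rho)=0$, and $h(\cdot)$ maps the unit circle onto $[\mu,L]$. Let $\omega$ be the image under $h(\cdot)$ of the Poisson measure of the unit disc at $\rho$. It is a probability measure on $[\mu,L]$ that does not depend on the seed.

The function $Q(\zeta)=\zeta^Np(h(\zeta))$ is a polynomial with $Q(\rho)=\rho^N$. Since $\log|Q|$ is subharmonic,

$$\int\log|p|\,d\omega\ge N\log\rho .$$

The AM–GM inequality for squared singular values gives $\|M\|_F^2/d\ge|\det M|^{2/d}$. By (8), Tonelli's theorem and two applications of Jensen's inequality,

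$$\varepsilon\ge\mathbb E\int|p|^{2/d}\,d\omega\ge\mathbb E\,\rho^{2N/d}\ge\rho^{2\mathbb EN/d}.$$

Finally, $\log(1/\rho)\le2/(\sqrt\kappa-1)$, so $\mathbb EN\ge\frac d4(\sqrt\kappa-1)\log\frac1\varepsilon$. ∎

### D.3 Proof of Theorem 4

**(a)** For $f_i=\varphi_{b_i}$, both $x^*$ and $\sigma_*$ scale linearly with $b$. Scaling $(x_0,b)$ to zero shows that the linearized run also satisfies (2). Write it as

$$x_\tau=M_\tau x_0+\sum_{j\ge1}G_{\tau,j}\,b_{i_j},$$

where $G_{\tau,j}=0$ for $j>\tau$. The matrices do not depend on the order, and stationarity gives $G_{\tau+n,j+n}=G_{\tau,j}$.

*Step 1: all positions in an epoch have equal weight.* Fix $\tau\ge1$, distinct $j,j'\le n$ and $u\in\mathbb R^d$. Take $x_0=0$, $b_1=u$, $b_2=-u$ and all other $b_i=0$. Then $x^*=0$, so $x_{\tau+sn}\to0$ in $L^2$ as $s\to\infty$.

Exchanging the indices at times $sn+j$ and $sn+j'$ preserves the law of the order. The resulting change in $x_{\tau+sn}$ therefore also tends to zero in $L^2$. With probability $\frac1{n(n-1)}$ these indices are $1$ and $2$, and the change then equals $2(G_{\tau,j'}-G_{\tau,j})u$. This vector does not depend on $s$, so it is zero.

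Hence $G_{\tau,1}=\dots=G_{\tau,n}=:G_\tau$. For $\tau<n$, we get $G_\tau=G_{\tau,n}=0$.

*Step 2: property (R).* If $x_0=0$ and $\sum_ib_i=0$, Step 1 shows that each epoch contributes zero, so $x_\tau=0$. If all $b_i=-\mu x_0$, the right side of (2) vanishes, so $x_\tau=x_0$. Adding these two runs gives (R).

*Step 3: the memory retains $d$ numbers.* Feed the linearized recursion with $x_0=0$, the linear term $u$ at time $1$, and zero linear terms afterwards. Its iterates are $G_\tau u$. Let $w(u)$ be its state at time $t-1$. Since $t\le n-1$, we have $x_{t-1}=x_t=0$ and $g_t=0$. Thus $w(u)\in\{0\}\times\mathbb R^k$ and $C_tw(u)=0$.

Suppose $w(u)=0$. Then all later states vanish, so $G_\tau u=0$ for every $\tau$. By periodicity, the linearized run with $x_0=0$ and all $b_i=u$ has $x_\tau\equiv0$. By (2) it converges to $-u/\mu$, so $u=0$.

Hence $w$ is injective, and Lemma 4 gives $d\le k-r_t$.

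**(b)** Let $F(x_0,u)$ be the true state after $t-1$ steps from $x_0$, when the first component is $\varphi_{u-\mu x_0}$ and the next $t-2$ are $\varphi_{-\mu x_0}$. This is a $C^1$ map from a neighborhood of $0\in\mathbb R^{2d}$ to $\mathbb R^{2d}$.

By (R), its derivative at $0$ in the direction $(x_0,u)$ has first block $x_0$. In the direction $(0,u)$, the derivative equals $w(u)$. It is therefore injective, and so invertible. By the inverse function theorem, the image of $F$ contains a neighborhood of $z^\circ_{t-1}$.

Take $z=F(x_0,u)$ in this neighborhood, and let an arbitrary admissible $\varphi$ be component $t$. Since $t<n$, we can choose the remaining components of the form $\varphi_b$ so that the $n$ gradients at $x_0$ sum to zero. Then $x_0=x^*$. This order has positive probability under RR, so variance reduction forces $x_t=x_{t-1}$. Hence $\Phi_t(z;\varphi)$ leaves $x$ unchanged. ∎
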